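# LEARNING FROM PROTECTIVE LABELS WITH LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Protective Label Enhancement (PLE) hides each training label among the top-$k$ outputs of a model. Its learnability analysis treats the resulting candidate sets as independent, although one model produces all of them. We ask how much independence learning needs. Suppose the features are i.i.d., the class has Natarajan dimension $d$, and the candidate sets are only $t$-wise independent. We prove that $t=2$ suffices for ERM learnability, at a cost governed by the probability $\Delta$ that the true label is left out. For $\Delta=0$, the sample complexity at error $\varepsilon$ is $\Theta(1/\varepsilon)$, although ERM can need order $\varepsilon^{-d-1}$ examples. For every $\Delta>0$, it is $\Theta(\Delta\varepsilon^{-d-1})$ as $\varepsilon\to0$. For general $t$ and uniformly chosen decoys, order $\kappa^{-2}\varepsilon^{-1}(\varepsilon^{-d}/\delta)^{1/\lfloor t/2\rfloor}$ examples suffice, where $\kappa$ is the margin of the true label and $\delta$ is the failure probability. With $\Delta$ bounded away from zero, this is optimal for $t\le3$, and for every $t$ once $\kappa$ or $\delta$ is small. The usual rate returns exactly when $t=\Omega(\log(1/\varepsilon))$.

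## 1 INTRODUCTION

In many learning tasks the features are public and the labels are sensitive. A client must then disguise individual labels while leaving the server enough information to train a classifier. Randomized response (Warner, 1965) and its refinements (Ghazi et al., 2021) do this with fresh randomness for each example.

PLE (Anonymous, n.d.) takes another route. It fits a model $f$ to the true labels and some random decoys, and releases the label distributions $f(x_i)$. The server keeps the top-$k$ set of each. The analysis uses two quantities. The *unreliability degree* $\Delta$ measures how often the true label is absent, and the *ambiguity degree* $\gamma$ bounds how often a given wrong label is present. The proposed condition for learning by empirical risk minimization (ERM) is $\Delta+\gamma<1$.

Both quantities describe one candidate set at a time. The proof of Lemma 2 of that paper also multiplies probabilities across examples, which requires independence. Outputs of a shared model need not be independent, and without some such assumption learning is impossible (Section 3.2). This leads to our question: **how independent must the candidate sets be, and how many examples does weaker independence cost?**

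We assume that any $t$ of the candidate sets are independent. Our contributions are as follows.

- **Pairwise independence suffices.** Every class of finite Natarajan dimension is ERM learnable for $t\ge2$ (Theorem 1).
- **The cost is a larger exponent, for every learner.** For fixed $\Delta>0$ and $t\in\{2,3\}$, the optimal error from $n$ examples is $\Theta(n^{-1/(d+1)})$, compared with $O(\log n/n)$ under full independence. For all $t$ and $d$, we obtain matching bounds when the margin or the failure probability is small (Theorem 2).
- **The cost comes from unreliability.** If the true label is never dropped, a new learner attains error $O(1/n)$ under pairwise independence, while ERM can remain at $n^{-1/(d+1)}$ (Theorem 3).

## 2 RELATED WORK

**Partial and noisy labels.** Cour et al. (2011) introduced the ambiguity degree. Liu & Dietterich (2014) proved ERM learnability from independent candidate sets that contain the true label. Angluin & Laird (1988) and Massart & Nédélec (2006) treat independent label noise. With the other parameters fixed, $O(\varepsilon^{-1}\log(1/\varepsilon))$ examples suffice in both settings. Dagan et al. (2019) allow dependence under Dobrushin's condition, which pairwise independent variables need not satisfy. Adversarial noise leaves an error that does not vanish with $n$ (Blanc, 2026). We know of no earlier minimax rates for $t$-wise independent label noise or candidate sets.

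**Limited independence.** Moment bounds for $t$-wise independent sums are classical (Bellare & Rompel, 1994). Goodrich & Ramos (1997) used such bounds to sample geometric range spaces, and Theorem 1 follows the same approach. For fixed $t$ and fixed means, the largest probability that $m$ such bits all equal one has order $m^{-\lfloor t/2\rfloor}$ (Peled et al., 2011; Benjamini et al., 2012). O'Donnell & Zhao (2018) combine duality and hypercontractivity to turn a distribution with small low-degree Fourier weight into a $t$-wise independent one.

Our lower bound needs the extremal probability on $M$ overlapping sets at once. The method of O'Donnell & Zhao gains a factor $\sqrt M$ over a single set, and we use it for Theorem 2(b). Lemma 3 gains the full factor $M$. Our new learner borrows subsampling and voting from work on data poisoning (Levine & Feizi, 2021; Hanneke et al., 2022).

## 3 METHOD

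### 3.1 PRELIMINARY

Let $\mathcal Y=\{1,\dots,c\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension at most $d$, where $d\ge1$. The features $x_1,\dots,x_n$ are i.i.d. from $P$, and $y_i=h^*(x_i)$ for some $h^*\in\mathcal H$. Write $\mathrm{Err}(h)=P(h\ne h^*)$. We take $\varepsilon,\delta\le1/2$ and make the usual measurability assumptions.

We use three standard facts, with constants depending only on $c,d$.

- **(F1)** $\mathcal H$ has at most $(sc^2)^d$ labelings of $s\ge1$ points (Natarajan, 1989).
- **(F2)** The deterministic one-inclusion learner $\mathcal L$ has expected error at most $D/(s+1)$ from $s\ge0$ correctly labeled examples, for a constant $D\ge1$ (Haussler et al., 1994; Daniely & Shalev-Shwartz, 2014).
- **(F3)** If $n\ge C\varepsilon^{-1}\log(1/(\varepsilon\delta))$, then with probability at least $1-\delta/2$, every $h\in\mathcal H$ with $\mathrm{Err}(h)>\varepsilon$ mislabels more than $\varepsilon n/2$ sample points (Blumer et al., 1989, applied to the error sets).

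### 3.2 PROTECTIVE LABELS WITH LIMITED INDEPENDENCE

A *release* is a randomized map from the labeled sample to sets $\Omega_1,\dots,\Omega_n\subset\mathcal Y$ of size $k$, where $1\le k<c$. In PLE, $\Omega_i$ is the top-$k$ set of $f(x_i)$. Conditionally on the sample, we require
$$\Pr(y_i\notin\Omega_i)\le\Delta,\qquad \Pr(l\in\Omega_i)\le\gamma\ \ (l\ne y_i),\qquad \kappa:=1-\Delta-\gamma>0.$$
Thus we impose $\Delta$ at each example, as PLE does for $\gamma$. The release is *$t$-wise independent* if any $t$ of the sets are independent given the sample.

Let $Q_y$ be the law of a uniform $k$-set containing $y$ with probability $1-\Delta$, and of a uniform $k$-set avoiding $y$ otherwise. A release is *uniform* if each $\Omega_i$ has conditional law $Q_{y_i}$. Both inequalities above are then equalities, with $\gamma=(k-1+\Delta)/(c-1)$. This models PLE's random decoys, and $k=1$ gives the marginals of randomized response.

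A learner sees the pairs $(x_i,\Omega_i)$ and knows the numerical parameters. It *succeeds* on a family of releases if $\Pr(\mathrm{Err}>\varepsilon)\le\delta$ for all $P$, all $h^*$ and every release in the family.

The case $t=1$ is hopeless if $k\ge2$ or $\Delta>0$. Take the constant hypotheses $1$ and $2$, and make all the $\Omega_i$ equal to a single draw from $Q_y$. Since $Q_1$ and $Q_2$ overlap, the failure probability stays bounded away from zero for all $n$.

### 3.3 TRAINING THE PREDICTIVE MODEL

Let $W=\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}$, so that $y=(y_i)\in W$. Let $\rho_I$ be Hamming distance on the coordinates $I\subseteq[n]$, and put $\rho=\rho_{[n]}$. A vector $w$ *misses* at $i$ if $w_i\notin\Omega_i$.

An *ERM* returns a hypothesis with the fewest misses. *Net ERM* first chooses, from the features alone, a maximal subset of $W$ with pairwise distances greater than $\varepsilon n/8$. It then minimizes misses over that subset.

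Our third learner examines each vector where that vector is hard to predict. For $u>0$, draw $\lfloor n/(4u)\rfloor$ indices uniformly with replacement, label them by $w$, and train $\mathcal L$. Let $e_w(i)$ be the probability that its prediction at $x_i$ differs from $w_i$. Define
$$R_u(w)=\{i:e_w(i)\ge1/4\}.$$

**Algorithm 1** Local testing and voting

**Input:** the pairs $(x_i,\Omega_i)$, the margin $\kappa$, and a positive integer $m\le n/2$.

1. Choose $w\in W$ passing both tests below. If none passes, choose any $w\in W$.
   - *Local test.* For all $u\in\{m,2m,4m,\dots\}$ and $w'\in W$: if $S=\{i\in R_u(w):w_i'\ne w_i\}$ has size at least $u/4$, then $w'$ has more than $\kappa|S|/2$ misses in $S$.
   - *Global test.* For all $w'\in W$ with $\rho(w,w')\ge m/2$: the vector $w$ has at most $\kappa\rho(w,w')/4$ misses where $w$ and $w'$ differ.
2. Form $2m$ disjoint consecutive blocks of $\lfloor n/(2m)\rfloor$ examples. Train $\mathcal L$ on each block with the labels $w$.

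**Output:** the plurality vote of the $2m$ predictors.

## 4 THEORETICAL ANALYSIS

For $t\ge2$, define
$$r=\lfloor t/2\rfloor,\qquad n_0=\frac{r}{\kappa^2\varepsilon}\left(\frac1{\varepsilon^d\delta}\right)^{1/r}.$$

**Theorem 1** *There is $C=C(c,d)$ such that:*

*(a) every ERM succeeds on all $t$-wise independent releases if $n\ge C\kappa^{-d/r}n_0$;*

*(b) net ERM succeeds on all uniform $t$-wise independent releases if $n\ge Cn_0$.*

The proof, in A.2, rests on the following deviation bound.

**Lemma 1** *Fix the sample, $I\subseteq[n]$, $m>0$ and $0<\eta\le1$. Let $\xi_i(l)\in[-1,1]$ be functions of $\Omega_i$, and put*
$$Z(w)=\sum_{i\in I:\,w_i\ne y_i}\big(\xi_i(w_i)-\mathbb E\xi_i(w_i)\big).$$
*Under $2r$-wise independence, $|Z(w)|<\eta\max\{m,\rho_I(w,y)\}$ for all $w\in W$, except with probability at most*
$$C(c,d)\left(1+\frac{|I|}{\eta m}\right)^d\left(\frac{64r}{\eta^2m}\right)^r.$$
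*If every $\xi_i(l)$ has variance at most $\sigma^2$, the last factor can be replaced by $16\sigma^2/(\eta^2m)$.*

All our lower bounds use one class $\mathcal H_d$. Its domain is the disjoint union of $\mathbb F_q^d\times[0,1]$ over primes $q$. For each affine hyperplane $A\subset\mathbb F_q^d$, it contains the function $h_A$ equal to $2$ on $A\times[0,1]$ and $1$ elsewhere. It also contains the constant $1$.

This class has dimension at most $d$. Among $d+1$ points on a hyperplane, one lies in the affine span of the others, so it cannot be labeled $1$ while they are labeled $2$. The factor $[0,1]$ makes the sampled features distinct, so that any release is the top-$k$ output of some random function $f$.

Our main result bounds every learner, including randomized and improper ones.

**Theorem 2** *Fix $c,d$ and $\Delta_0>0$. Suppose a learner for $\mathcal H_d$ succeeds with $n$ examples on all uniform $t$-wise independent releases with given $k$ and $\Delta\ge\Delta_0$.*

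*(a) For each $t\ge2$ there is $C$ such that, if $\varepsilon,\delta\le1/C$ and $n_0\ge C\varepsilon^{-d}\log(1/\varepsilon)$, then $n\ge n_0/C$.*

*(b) There is $C$, independent of $t$, such that if $\delta\le1/100$ and $2\le t\le\log(1/\varepsilon)/C$, then*
$$n\ge\frac{t}{C\kappa^2}\,\varepsilon^{-1-d/t}.$$

Part (a) matches Theorem 1(b) in $\varepsilon$, $\delta$ and $\kappa$ simultaneously, with no logarithmic gap. Its condition on $n_0$ holds for all small $\varepsilon$ when $t\le3$ or $d=1$. For every $t$ and $d$, it holds once $\kappa$ or $\delta$ is small enough relative to $\varepsilon$. Small $\kappa$ is the regime in which a single candidate set reveals little about its label.

Part (b) locates the independence needed for the usual rate. Fix $\Delta>0$, $\kappa$ and $\delta\le1/100$. Then $O(\varepsilon^{-1}\log(1/\varepsilon))$ examples suffice for all classes of dimension $d$ **if and only if $t=\Omega(\log(1/\varepsilon))$**. For sufficiency, lower $t$ to that order and apply Theorem 1. For necessity, note that $t\varepsilon^{-d/t}/\log(1/\varepsilon)\to\infty$ when $t=o(\log(1/\varepsilon))$.

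The proof makes the noise imitate a second hyperplane. Let $N=q^d$, and let $M=q(N-1)/(q-1)\ge N$ be the number of hyperplanes. Write $\mathbb E_A$ for the uniform average over them. Take parameters
$$0<a\le\tfrac12,\qquad 0<\theta\le\min\{1-a,\ a(q-1)\}.$$
For a list of points of $\mathbb F_q^d$, let $\pi_A$ be the law of independent bits, one per entry, with mean $a+\theta$ on $A$ and $a-\theta/(q-1)$ off $A$. Call the list *$K$-good* if some $t$-wise independent law $\mu$ with all means $a$ satisfies $\mu\ge K^{-1}\mathbb E_A\pi_A$.

**Lemma 2** *Let $\Delta>0$, and set*
$$a=\frac{\Delta k}{(1-\Delta)(c-k)+\Delta k},\qquad\theta=1-2a.$$
*Then $\Delta/c\le a<1/2$ and $\theta\le c\kappa$. Let $q\ge1+1/a$, and let $P$ be uniform on $\mathbb F_q^d\times[0,1]$. Suppose the sample is $K$-good with probability at least $1/2$. Then there is a uniform $t$-wise independent release under which every learner, for some target $h_A$, has error at least $1/(2q)$ with probability at least $1/(8K)$.*

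**Lemma 3** *Let $a\ge a_0>0$. There is $C_1=C_1(t,a_0)$ such that, for $J\ge C_1\log N$, the list containing every point of $\mathbb F_q^d$ exactly $J$ times is $K$-good with*
$$K=C_1\left(1+\frac{(\theta^2JN/q)^r}{M}\right).$$

Each hyperplane holds $JN/q$ entries, so the moment method bounds the probability of a bias $\theta$ on it by order $(\theta^2JN/q)^{-r}$. Lemma 3 shows that the union bound over all hyperplanes is attained up to a constant. The proofs are in A.3–A.5.

Finally, we determine the role of the unreliability degree.

**Theorem 3** *Fix $c,d$, $\delta\le1/100$ and $\kappa_0>0$. There is $C$, independent of $\Delta$, such that the following hold for pairwise independent releases with $\kappa\ge\kappa_0$.*

*(a) Some learner succeeds whenever $n\ge C(\varepsilon^{-1}+\Delta\varepsilon^{-d-1})$.*

*(b) If $\varepsilon\le\Delta^2/C$, every learner for $\mathcal H_d$ needs $n\ge\Delta\varepsilon^{-d-1}/C$, even on uniform releases.*

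*(c) If $\Delta=0$, $k\ge2$ and $\varepsilon\le1/C$, some ERM for $\mathcal H_d$ needs $n\ge\varepsilon^{-d-1}/C$, even on uniform releases.*

Order $1/\varepsilon$ examples are needed even with the true labels (Blumer et al., 1989), so (a) is also optimal at $\Delta=0$. Its proof uses the following property of the regions.

**Lemma 4** *Every $w\in W$ has $|R_u(w)|\le16Du$. If $\rho(w,w')\le u$, every coordinate where $w$ and $w'$ differ lies in $R_u(w)\cup R_u(w')$.*

On a region of size $O(u)$, the factor $\varepsilon^{-d}$ from Lemma 1 becomes a constant. Only the global test pays that factor, and it does so with variance at most $\Delta$. The proofs are in A.6–A.7.

## 5 CONCLUSION

Pairwise independence of the candidate sets is enough for learning. It preserves the rate $1/n$ when the true label is always retained, but any fixed positive unreliability changes the optimal rate to $n^{-1/(d+1)}$. This gives a reason to enforce PLE's top-$k$ compensation as a hard constraint.

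The results are worst-case statistical guarantees. They do not address running time or measure the dependence in a trained network. Two ranges are not settled. For $t\ge4$, $d\ge2$ and fixed $\Delta>0$, $\kappa$, $\delta$, we place the exponent of $1/\varepsilon$ between $1+d/t$ and $1+d/\lfloor t/2\rfloor$. Also, Theorem 3(b) does not cover positive $\Delta$ much smaller than $\sqrt\varepsilon$.

## REFERENCES

D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.

Anonymous. Protective label enhancement for label privacy. Manuscript under double-blind review, n.d.

M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

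T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 2011.

Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. *NeurIPS*, 2021.

M. Goodrich and E. Ramos. Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. *Discrete & Computational Geometry*, 1997.

S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

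D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

L. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell and Y. Zhao. On closeness to k-wise uniformity. arXiv:1806.03569, 2018.

R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms*, 2011.

S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

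## A APPENDIX

Unnumbered constants may change between lines. They depend only on the parameters allowed by the statement being proved.

### A.1 PROOF OF LEMMA 1

Assume $I\ne\emptyset$. We first recall a packing bound in the style of Haussler (1995): if $V\subseteq W$ has pairwise $\rho_I$-distances greater than $u$, then
$$|V|\le C(1+|I|/u)^d.\tag{1}$$
Draw $s=\lceil4D|I|/u\rceil$ independent uniform indices from $I$. By (F2) and Markov's inequality, $\mathcal L$ reconstructs each $w\in V$ to within distance $u/2$ with probability at least $1/2$. Some draw therefore works for half of $V$. Those vectors have distinct restrictions to the draw, so (F1) gives $|V|\le2(sc^2)^d$, proving (1).

Put $L(w)=\max\{m,\rho_I(w,y)\}$. The $2r$-th moment of $Z(w)$ is the same as for independent summands. Integrating Hoeffding's inequality bounds it by $2\cdot r!\,(2L(w))^r\le(4rL(w))^r$. Hence
$$\Pr\big(|Z(w)|\ge\eta L(w)/4\big)\le\big(64r/(\eta^2m)\big)^r.\tag{2}$$
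Chebyshev's inequality gives the alternative bound $16\sigma^2/(\eta^2m)$.

Take a maximal $V$ with $u=\eta m/16$, and apply a union bound over it. Every $w$ has some $w'\in V$ within distance $u$. Since $L(w')\le2L(w)$ and $|Z(w)-Z(w')|\le4u$, outside the exceptional event we have
$$|Z(w)|<\eta L(w)/2+\eta m/4<\eta L(w).\qquad\blacksquare$$

### A.2 PROOF OF THEOREM 1

Take $I=[n]$, $m=\varepsilon n/2$, $\eta=\kappa$, and $\xi_i(l)=\mathbb I(y_i\in\Omega_i)-\mathbb I(l\in\Omega_i)$. The number of misses of $w$ minus that of $y$ is at least $\kappa\rho(w,y)+Z(w)$, with equality for uniform releases.

(a) By Lemma 1, this difference is positive for all $w$ with $\rho(w,y)\ge m$, except with probability
$$C(\kappa\varepsilon)^{-d}\big(128r/(\kappa^2\varepsilon n)\big)^r\le\delta/2.$$

(b) By (1), the net has at most $C\varepsilon^{-d}$ members. By (2), all of them satisfy $|Z(w)|<\kappa L(w)/4$, except with probability $\delta/2$. A member within distance $m/4$ of $y$ then has difference below $\kappa m/2$. Every member at distance at least $m$ has difference above $3\kappa m/4$.

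In both cases the output mislabels fewer than $\varepsilon n/2$ sample points. Since $rs^{1/r}\ge\log s$ for $s\ge1$, the sample is large enough for (F3), which finishes the proof. ∎

### A.3 PROOF OF LEMMA 2

For a uniform release, $(c-1)\kappa=c-k-c\Delta$. Thus
$$\theta=\frac{(c-1)\kappa}{(1-\Delta)(c-k)+\Delta k}.$$
The denominator lies in $[1,c-1]$, which gives the bounds on $a$ and $\theta$.

The probabilities of sets under $Q_y$ take two values, whose ratio is $(1-a)/a$. Therefore
$$G_0=\frac{(1-a)Q_1-aQ_2}{\theta},\qquad G_1=\frac{(1-a)Q_2-aQ_1}{\theta}$$
are probability laws. They satisfy $Q_1=(1-a)G_0+aG_1$ and $Q_2=aG_0+(1-a)G_1$.

On a good sample, draw bits $b_i$ from $\mu$, which depends only on the features. Wherever $y_i=2$, replace $b_i$ by an independent bit of mean $1-a$. Given the bits, draw $\Omega_i\sim G_{b_i}$ independently. On other samples, draw $\Omega_i\sim Q_{y_i}$ independently. This release is uniform and $t$-wise independent.

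Fix a good sample. Let $\pi_{A,A'}$ be the product law with mean $1-a=a+\theta$ on $A\cup A'$ and $a-\theta/(q-1)$ elsewhere. Under target $h_A$, the law of the bits dominates $K^{-1}\mathbb E_{A'}\pi_{A,A'}$.

Let $F(A,A')$ be the probability, under $\pi_{A,A'}$, that the output is at distance at least $1/(2q)$ from $h_A$. Distinct hyperplanes satisfy
$$P(h_A\ne h_{A'})\ge2/q-2/q^2\ge1/q.$$
Since $\pi_{A,A'}=\pi_{A',A}$, we get $F(A,A')+F(A',A)\ge1$ for $A\ne A'$. So the average of $F$ is at least $(1-1/M)/2\ge1/4$. Averaging over samples, the failure probability for a uniform target is at least $1/(8K)$. ∎

### A.4 PROOF OF LEMMA 3

**Step 1: a polynomial criterion.** This step applies to any list $x_1,\dots,x_n$ and follows O'Donnell & Zhao (2018). Call a multilinear polynomial *admissible* if it has degree at most $t$ and is nonnegative on the Boolean cube. It is then nonnegative on the solid cube too. We use two facts.

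First, by Farkas' lemma, a linear functional on multilinear polynomials of degree at most $t$ that is nonnegative on admissible ones is integration against a nonnegative measure on the Boolean cube.

Second, under a product law with means in $[a_0/2,1-a_0/2]$, such polynomials satisfy $\|p\|_2\le C(a_0)^t\|p\|_1$ (O'Donnell, 2014, Chapter 10). Hence there is $B=B(a_0)\ge1$ such that, for admissible $p$ and $b$ in that interval,
$$p(b\mathbf 1+v)=\sum_Sp_S\prod_{i\in S}v_i\quad\Longrightarrow\quad\Big(\sum_Sp_S^2\Big)^{1/2}\le B^tp(b\mathbf 1).\tag{3}$$

Put
$$\lambda=\frac{\theta q}{q-1}\le2\theta,\qquad v_A(i)=\lambda\big(\mathbb I(x_i\in A)-1/q\big),\qquad z^2=\frac{n\lambda^2}q.$$
The mean vector of $\pi_A$ is $a\mathbf 1+v_A$. The list is $K$-good provided
$$\mathbb E_Ap(a\mathbf 1+v_A)\le Kp(a\mathbf 1)\quad\text{for all admissible }p.\tag{4}$$
Indeed, represent $p\mapsto p(a\mathbf 1)-K^{-1}\mathbb E_Ap(a\mathbf 1+v_A)$ by a nonnegative measure, and add $K^{-1}\mathbb E_A\pi_A$. The sum has the moments of independent mean-$a$ bits through degree $t$.

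By (3), we may normalize $p(a\mathbf 1)=1$. Write $p(a\mathbf 1+v)=1+\sum_{j=1}^tp_j(v)$ in homogeneous parts, and define
$$T_j=\mathbb E_Ap_j(v_A),\qquad\Gamma_j=\sum_{|S|=j}\Big(\mathbb E_A\prod_{i\in S}v_A(i)\Big)^2.$$
Cauchy–Schwarz and (3) give
$$|T_j|\le B^t\Gamma_j^{1/2},\qquad\sum_{j=1}^tT_j\le B^t\Big(\sum_{j=1}^t\Gamma_j\Big)^{1/2}.\tag{5}$$
At a uniform point, the indicators of $A$ and $A'$ have covariance $(q-1)/q^2$ if $A=A'$, covariance $-1/q^2$ if they are distinct and parallel, and covariance zero otherwise. Thus
$$\mathbb E_{A,A'}|\operatorname{Cov}(\mathbb I_A,\mathbb I_{A'})|^j\le2q^{-j}/M.\tag{6}$$

Now take the list of the lemma, so $n=JN$. Then $\Gamma_j\le\mathbb E_{A,A'}\langle v_A,v_{A'}\rangle^j\le2z^{2j}/M$, and
$$|T_j|\le Cz^j/\sqrt M.\tag{7}$$
The next two steps improve this to
$$|T_j|\le Cz^j/M\qquad(r<j\le2r).\tag{8}$$

**Step 2: removing Gaussian noise.** Call the $J$ copies of a point its *row*. For $u\in\mathbb R^N$, let $\Phi(u)$ be the value of $p$ when every entry of row $x$ equals $a+u_x/\sqrt J$. For a constant $\beta\in(0,1]$, define the polynomial
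$$\Psi=\exp\Big(-\frac\beta2\sum_x\partial_x^2\Big)\Phi.$$
We claim that, for small enough $\beta=\beta(t,a_0)$,
$$\Psi(u)\ge0\quad\text{whenever }\|u\|_\infty\le a_0\sqrt J/2.\tag{9}$$

Consider one row, an admissible $g$ on it, and $\phi(s)=g((a+s/\sqrt J)\mathbf 1)$. For $|s|\le a_0\sqrt J/2$, (3) and Cauchy–Schwarz give
$$|\phi^{(j)}(s)|\le j!\,J^{-j/2}\binom Jj^{1/2}B^t\phi(s)\le j!\,B^t\phi(s).$$
So $(e^{-\beta\partial^2/2}\phi)(s)\ge(1-C\beta)\phi(s)\ge0$ for small $\beta$. This functional of $g$ is therefore integration against a nonnegative measure $\nu_s$ on the row. Each monomial of $p$ factors over rows, so $\Psi(u)$ is the integral of $p$ against $\bigotimes_x\nu_{u_x}$. This proves (9).

The same use of Cauchy–Schwarz bounds every coefficient of $\Phi$ by $B^t$. Consequently, for all $u$,
$$|\Psi(u)|\le CN^t(1+\|u\|_\infty)^t.\tag{10}$$

**Step 3: restoring the noise with one moment changed.** Define $\bar v_A=\sqrt{\beta q/N}\,(\mathbb I_A-1/q)\in\mathbb R^N$. Each point lies on $M/q$ hyperplanes, and each pair of points lies on $(N/q-1)/(q-1)$. It follows that
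$$\sum_A\bar v_A\bar v_A^\top+\frac\beta N\mathbf 1\mathbf 1^\top=\beta\,\mathrm{Id}.\tag{11}$$

Fix $r<j\le2r$. Let $\varphi$ be the standard normal density, and let $\mathrm{He}_l$ be the monic Hermite polynomials. Choose a bounded function $\chi$ supported on $[-1,1]$ with
$$\int\chi\,\mathrm{He}_l\,\varphi=j!\,\mathbb I(l=j)\qquad(0\le l\le t).$$
It exists because these polynomials are linearly independent on $[-1,1]$. Put $s_0=1/\|\chi\|_\infty$. For $s=\pm s_0$, the function $(1+s\chi)\varphi$ is a probability density. It has mean zero, is at most $2\varphi$, and has moment generating function $e^{\tau^2/2}(1+s\tau^j+O(\tau^{t+1}))$.

Draw independent $g_A$ with this density and an independent standard normal $g_0$. Set
$$V=g_0\sqrt{\beta/N}\,\mathbf 1+\sum_Ag_A\bar v_A.$$
Since $2j>t$, products of two perturbations have degree above $t$. By (11), the generating function $\mathbb Ee^{\langle\tau,V\rangle}$ therefore agrees through degree $t$ with
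$$e^{\beta\|\tau\|^2/2}\Big(1+s\sum_A\langle\tau,\bar v_A\rangle^j\Big).$$
Substitute derivatives for $\tau$ and apply the resulting operator to $\Psi$ at zero. Writing $\Phi_j$ for the degree-$j$ part of $\Phi$, we get
$$\mathbb E\Psi(V)=1+s\,j!\sum_A\Phi_j(\bar v_A).$$

By (11), each coordinate of $V$ is sub-Gaussian with an absolute constant. So (9) and (10) give
$$\mathbb E\Psi(V)\ge-CN^{t+1}e^{-J/C}\ge-1$$
when $C_1$ is large. Using both signs of $s$ yields $|\sum_A\Phi_j(\bar v_A)|\le2/s_0$. Finally, $p_j(v_A)=(z/\sqrt\beta)^j\Phi_j(\bar v_A)$, which proves (8).

**Step 4: summing the degrees.** Use (7) for $j\le r$ and (8) for $r<j\le2r$. This gives $\sum_{j\le2r}|T_j|\le C(1+z^{2r}/M)$. Since $z^2\le4\theta^2JN/q$, condition (4) follows for even $t$.

For odd $t$, the point $a\mathbf 1-a_0v_A$ lies in the solid cube. Hence
$$p(a\mathbf 1+v_A)\le p(a\mathbf 1+v_A)+a_0^{-t}p(a\mathbf 1-a_0v_A).$$
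The degree-$t$ terms on the right cancel. Its average is thus at most $C(1+\sum_{j\le2r}|T_j|)$, and (4) follows again. ∎

### A.5 PROOF OF THEOREM 2

Choose a prime $q\in[1/(8\varepsilon),1/(4\varepsilon)]$, so that $1/(2q)>\varepsilon$. Take $a,\theta$ from Lemma 2 and $a_0=\Delta_0/c$. For large $C$, the hypotheses of either part ensure $q\ge1+1/a$.

(a) We first pass from the full list to a random sample. Sublists of a good list are good, by taking marginals. If
$$J\ge\log_2(2N),\qquad n\le JN/6,\tag{12}$$
then the probability that some point is sampled more than $J$ times is at most $N\binom nJN^{-J}\le N(e/6)^J\le1/2$. So if the full list is $K$-good, the sample is $K$-good with probability at least $1/2$.

Now set
$$J=\left\lfloor\frac q{\theta^2N}\Big(\frac M{32C_1\delta}\Big)^{1/r}\right\rfloor.$$
The expression inside the floor is at least $n_0/(C_2N)$ for a constant $C_2$. Since $N\le\varepsilon^{-d}$, the hypothesis on $n_0$ gives $J\ge\max\{C_1\log N,\log_2(2N)\}$ and $JN/6\ge n_0/(12C_2)$.

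For small $\delta$, Lemma 3 gives $K\le C_1+1/(32\delta)\le1/(16\delta)$. If $n\le n_0/(12C_2)$, Lemma 2 then gives failure probability at least $2\delta$, a contradiction.

(b) Apply Step 1 of A.4 directly to the random sample. Independence of the features and (6) give $\mathbb E\Gamma_j\le2z^{2j}/(j!\,M)$.

Put $Y=M^{1/t}/(eB^2)$. The hypothesis on $t$ ensures $Y\ge1$. If $z^2\le tY$, then
$$\mathbb E\sum_{j=1}^t\Gamma_j\le2(eY)^t/M=2B^{-2t}.$$
By Markov's inequality, (5) and (4), the sample is $3$-good with probability at least $1/2$. Lemma 2 gives failure probability at least $1/24>\delta$. Success therefore requires $n>qtY/\lambda^2$. The claim follows from $\lambda\le2c\kappa$ and $M\ge q^d$. ∎

### A.6 PROOF OF LEMMA 4

Apply (F2) to the empirical distribution of the features. It gives
$$\sum_ie_w(i)\le\frac{nD}{\lfloor n/(4u)\rfloor+1}\le4Du,$$
so $|R_u(w)|\le16Du$.

If $\rho(w,w')\le u$, the random indices avoid all disagreements with probability at least $3/4$. On that event, $\mathcal L$ returns the same predictor for $w$ and $w'$. Thus $e_w(i)+e_{w'}(i)\ge3/4$ whenever $w_i\ne w_i'$, and one of the two terms is at least $1/4$. ∎

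### A.7 PROOF OF THEOREM 3

**Part (a).** If $\Delta>\kappa/8$, use Theorem 1(a). Otherwise, run Algorithm 1 with $m=\lceil\varepsilon\delta n/(32D)\rceil$. For large $C$, we have $m\le\varepsilon\delta n/(16D)$, and $m$ is as large a constant multiple of $1+\Delta\varepsilon^{-d}$ as we wish.

*The true vector passes.* For the local test at scale $u$, apply Lemma 1 with $I=R_u(y)$, threshold $u/4$, $\eta=\kappa/2$ and $\xi_i(l)=\mathbb I(l\notin\Omega_i)$. The means are at least $1-\gamma\ge\kappa$. By Lemma 4, the failure probability is at most $C/u$. Summing over scales gives $C/m$.

For the global test, use $I=[n]$, threshold $m/2$, $\eta=\kappa/8$ and $\xi_i(l)=\mathbb I(y_i\notin\Omega_i)$. The means and variances are at most $\Delta\le\kappa/8$, so the failure probability is at most $C\varepsilon^{-d}\Delta/m$. Hence $y$ passes both tests with probability at least $1-\delta/2$.

*Any two passing vectors are close.* Suppose $w,w'$ both pass and $\rho=\rho(w,w')>m/2$. Choose a scale $u$ with $u/2<\rho\le u$. By Lemma 4, after exchanging the vectors if necessary, $R_u(w)$ contains at least $\rho/2>u/4$ of their disagreements. The local test for $w$ gives $w'$ more than $\kappa\rho/4$ misses among them. This contradicts the global test for $w'$.

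*The vote is accurate.* When $y$ passes, the chosen vector has at most $m/2$ wrong labels, which affect at most $m/2$ blocks. Let $g_1,\dots,g_{2m}$ be the predictors that the true labels would give. Wherever the vote errs, at least $m$ voters err, so at least $m/2$ of the $g_j$ err. The error of the vote is therefore at most $(2/m)\sum_j\mathrm{Err}(g_j)$. By (F2), this quantity has expectation at most $8Dm/n\le\varepsilon\delta/2$. Markov's inequality completes (a).

**A construction for (b) and (c).** Suppose $J=\lfloor a(q-1)/4\rfloor\ge1/a$. We show that the list with $J$ copies of each point is $4$-good for $t=2$.

Let $U$ be the zero set of a uniformly random affine function on $\mathbb F_q^d$. The events $x\in U$ are pairwise independent, each with probability $1/q$. Define $\pi_U$ by the same formula as $\pi_A$, and put $\nu=\mathbb E\pi_U$. With probability $1-1/N$, the set $U$ is a uniform hyperplane, so $\nu\ge\frac12\mathbb E_A\pi_A$. Under $\nu$, all means are $a$. Covariances are zero between rows, and within a row they equal $\theta^2/(q-1)\le a/(4J)$.

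To cancel these covariances, consider one row. Draw $X\in\{\lfloor aJ\rfloor,\lceil aJ\rceil\}$ with mean $aJ$, and place $X$ ones uniformly. Since $\operatorname{Var}X\le1/4$ and $aJ\ge1$, two entries have covariance
$$\frac{\operatorname{Var}X-Ja(1-a)}{J(J-1)}\le-\frac a{4J}.$$
Mixing this law with independent mean-$a$ bits gives covariance exactly $-\theta^2/(q-1)$. Let $\nu'$ use that mixture independently in each row. Then $\mu=(\nu+\nu')/2$ has uncorrelated bits of mean $a$, which are therefore pairwise independent. Also $\mu\ge\frac14\mathbb E_A\pi_A$, as required.

**Part (b).** Choose $q$ as in A.5 and $a,\theta$ from Lemma 2. For large $C$, the condition $\varepsilon\le\Delta^2/C$ makes both $q$ and $a^2q$ large. Hence
$$J\ge aq/16\ge\max\{1/a,\sqrt q\},\qquad\sqrt q\ge\log_2(2N).$$
By (12) and Lemma 2, every learner fails with probability at least $1/32>\delta$ when $n\le JN/6$. Finally, $JN/6\ge aq^{d+1}/96\ge\Delta\varepsilon^{-d-1}/C$.

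**Part (c).** Use the same $q$ and $P$, the constant target $1$, and the parameters $a=1/c$, $\theta=1-a$. Here $\gamma=(k-1)/(c-1)\ge a$. So $G_1=Q_1(\,\cdot\mid2\in\Omega)$ and $G_0=(Q_1-aG_1)/(1-a)$ are probability laws.

On good samples, draw bits from $\mu$ and then draw $\Omega_i\sim G_{b_i}$ independently. Otherwise use independent sets. This is a uniform, pairwise independent release with $\Delta=0$.

For small $\varepsilon$ and $n\le JN/6$, the sample is $4$-good with probability at least $1/2$, by (12). Under $\pi_A$, every bit on $A$ equals one. So with probability at least $1/8$, some hyperplane $A\subset\mathbb F_q^d$ has the label $2$ in all its candidate sets, and $h_A$ has no misses. An ERM that prefers such a hyperplane has error $1/q>\varepsilon$. Since $JN/6\ge\varepsilon^{-d-1}/C$, the proof is complete. ∎
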